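\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cl}[1]{\mathcal{X}_{#1}}
\renewcommand{\hat}{\widehat}

\begin{document}

\begin{center}
{\sc A short proof of the oracle inequality\\ for mixture estimation after clustering}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note is concerned with kernel estimates of the components of a mixture when the missing labels are replaced by the output of a clustering algorithm. Auray, Klutchnikoff and Rouvière proved that the replacement increases the expected $L_1$-error by at most a multiple of the maximal misclassification error, plus an exponentially small remainder. We derive their theorem, with a smaller remainder, by taking the expectation of a single pointwise inequality. The proof involves no conditioning, no splitting of the sample space, no inverse moment and no external result. The same argument, together with an example, determines which exponents are possible in the remainder. In particular, the term printed as $\exp(-n)$ in the original statement must in general be read as $\exp(-cn)$.
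\end{abstract}

\section{Introduction}

When a population is made of $M$ groups, a real variable $Y$ measured on it has a density of the form
\begin{equation}
\label{eq:mixture}
f(t)=\sum_{i=1}^M\alpha_if_i(t),\quad t\in\R,
\end{equation}
where $\alpha_i$ is the weight of group $i$ and $f_i$ is the density of $Y$ in this group. A general account of such models is given by \citet{mp00}. If the group of each observation is recorded, estimating $f_i$ is an ordinary density estimation problem (see \citet{dg85}). If it is not, some structure is needed, for instance several conditionally independent measurements (\citet{hz03}) or symmetry of the components (\citet{bmv06}).
\bigskip

\citet{akr15} rely instead on covariates. They cluster the covariates and then compute one kernel estimate $\hat f_i$ in each cluster. Their main result (Theorem~2.1 of their paper) compares $\hat f_i$ with the oracle estimate $\bar f_i$ built from the true labels:
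\begin{equation}
\label{eq:oracle}
\e\|\hat f_i-f_i\|_1\leq\e\|\bar f_i-f_i\|_1+A_1\varphi_n+A_2\exp(-cn).
\end{equation}
Here $n$ is the sample size and $\varphi_n$ is the largest of the $n$ probabilities of mislabelling an observation. The theorem also contains a bound for the estimated weights. It is printed with $c=1$, whereas its proof, to which the statement refers for the constants, yields $c=\alpha_i^2/4$. The clustering step has since been studied further by \citet{kpr22}, but we know of no other proof of~\eqref{eq:oracle}.
\bigskip

Most of the original proof is spent on a random denominator, the number $N_i$ of observations in group $i$. The event $\{N_i=0\}$ is first set aside. Two nested conditional expectations then lead to a ratio with denominator $N_i$, which is split according to whether $N_i\geq n\alpha_i/2$. The unfavourable part is handled by combining the Cauchy--Schwarz inequality, a bound on the inverse second moment of a binomial variable taken from \citet{hm09}, and the inequality of \citet{hoe63}.
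\bigskip

We avoid all of these steps by never dividing by $N_i$. After normalization, the distance $Z$ between $\hat f_i$ and $\bar f_i$ satisfies $N_iZ\leq D$, where $D$ counts labelling errors. It also satisfies $Z\leq1$, however small the group may be. These two facts give
$$mZ\leq D+2^{m-N_i}$$
for any deterministic $m>0$, and it only remains to take expectations.
\bigskip

Several ingredients are borrowed. Controlling a cluster mean through the mislabelled points is routine in the analysis of $k$-means (see \citet{kk10} and \citet{lz16}). The bound $N_iZ\leq D$ appears, under a conditional expectation, in Section~7.1 of \citet{akr15}, from which we also keep the level $m=n\alpha_i/2$ and the one-line treatment of the weights. Majorizing by an exponential so that the expectation factorizes is the classical device of \citet{che52}. Our contribution to the proof is the use of $Z\leq1$ to replace the analysis of the ratio by the linear inequality above.
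\bigskip

Section~\ref{sec:estimator} describes the estimator and states the theorem. Section~\ref{sec:exponent} identifies the values of $c$ for which \eqref{eq:oracle} is true, which settles the status of the printed value $c=1$. We conclude in Section~\ref{sec:conclusion}, and Section~\ref{sec:proofs} contains the proofs.

\section{The two-step estimator}
\label{sec:estimator}

\subsection{The statistical setting}

The framework and notation are those of \citet{akr15}. Let $M\geq2$, and let $(Y_k,X_k,I_k)$, $1\leq k\leq n$, be independent copies of a vector $(Y,X,I)$ with values in $\R\times\R^d\times\{1,\dots,M\}$. The label $I$ equals $i$ with probability $\alpha_i>0$, and given $I=i$ the variable $Y$ has density $f_i$. The conditional densities of the covariate $X$ are arbitrary and may vary with $n$. Only the pairs $(Y_k,X_k)$ are observed.
\bigskip

Fix an integrable kernel $K$ with $\int K=1$, not necessarily nonnegative, and a bandwidth $h>0$. Put $K_h(t,y)=h^{-1}K((t-y)/h)$, so that $\|K_h(\cdot,y)\|_1=\|K\|_1$ for every $y$. The oracle estimate of $f_i$ is
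$$\bar f_i=\frac1{N_i}\sum_{k:I_k=i}K_h(\cdot,Y_k),\qquad N_i=\#\{k:I_k=i\}.$$
Throughout, an average over an empty set is zero.

\subsection{The estimates and their $L_1$-error}

A clustering procedure partitions $X_1,\dots,X_n$ into nonempty clusters $\cl1,\dots,\cl M$ and a possibly empty set $\cl0$ of unassigned points. Write $\hat I_k=i$ when $X_k\in\cl i$. For $1\leq i\leq M$, the two-step estimates are
$$\hat f_i=\frac1{\hat N_i}\sum_{k:\hat I_k=i}K_h(\cdot,Y_k),\qquad\hat\alpha_i=\frac{\hat N_i}n,\qquad\text{where }\hat N_i=\#\{k:\hat I_k=i\}.$$
The \emph{maximal misclassification error} of the procedure is
$$\varphi_n=\max_{1\leq k\leq n}\p(\hat I_k\neq I_k).$$
We prove the theorem of \citet{akr15} in the following explicit form.

\begin{theo}
\label{theo:main}
For every $n\geq1$ and every $i\in\{1,\dots,M\}$,
\begin{equation}
\label{eq:density}
\e\|\hat f_i-f_i\|_1\leq\e\|\bar f_i-f_i\|_1+\frac{4\|K\|_1}{\alpha_i}\left(\varphi_n+\frac1n\exp\Big(-\frac{n\alpha_i^2}4\Big)\right)
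\end{equation}
and
\begin{equation}
\label{eq:weight}
\e|\hat\alpha_i-\alpha_i|\leq\varphi_n+\sqrt{\frac{\alpha_i(1-\alpha_i)}n}.
\end{equation}
\end{theo}

Nothing is lost with respect to the original proof. That proof gives the same bound \eqref{eq:weight} and, in place of the last term of \eqref{eq:density}, the larger quantity
$$\frac{4\|K\|_1}{\alpha_i}\varphi_n+\frac{2\sqrt6\,\|K\|_1}{\alpha_i}\exp\Big(-\frac{n\alpha_i^2}4\Big)+\|K\|_1(1-\alpha_i)^n.$$
Constants that do not depend on $i$ are obtained by replacing $\alpha_i$ with $\min_j\alpha_j$ in \eqref{eq:density} and $\alpha_i(1-\alpha_i)$ with $1/4$ in \eqref{eq:weight}. The statistical consequence is unchanged: if the oracle error and $\varphi_n$ are both $\mathcal O(n^{-s/(2s+1)})$ for some $s>0$, then so is the error of $\hat f_i$.

\begin{rem}
The proof applies to arbitrary random variables $\hat I_1,\dots,\hat I_n$ with values in $\{0,\dots,M\}$. It therefore covers any renumbering of the clusters, even a random one. It also allows empty clusters, which are unavoidable when $n<M$.
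\end{rem}

\section{The exponent in the remainder}
\label{sec:exponent}

This section is not needed for Theorem~\ref{theo:main}. It shows that our argument also gives the printed remainder $\exp(-n)$ for every component for which that version of the theorem is true.
\bigskip

Fix the weights $\alpha_1,\dots,\alpha_M$ and an index $i$. Call $c>0$ \emph{admissible} if \eqref{eq:oracle} holds for all $n\geq M$, all models with these weights, all kernels, all bandwidths and all clustering procedures, with $A_1$ and $A_2$ depending only on $c$, $K$ and the weights. As in \citet{akr15}, the clusters $\cl1,\dots,\cl M$ are here required to be nonempty.

\begin{pro}
\label{pro:exponent}
Let $c_i=-\log(1-\alpha_i)$.
\begin{enumerate}
\item[(a)] Every $c\in(0,c_i)$ is admissible.
\item[(b)] If $\alpha_i>\min_j\alpha_j$, then every $c>0$ is admissible, and one can take $A_2=0$.
\item[(c)] If $\alpha_i=\min_j\alpha_j$, then no $c\geq c_i$ is admissible, even if $A_1$ and $A_2$ may depend on the model, the sequence of bandwidths and the clustering procedure.
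\end{enumerate}
\end{pro}

The smallest weight is at most $1/2$, so that $c_i\leq\log2<1$ in case (c). Thus the inequality with the literal term $\exp(-n)$ fails in general for the components of smallest weight, and holds for all the others. The correction has no effect on the rates of convergence that \citet{akr15} deduce from it.

\section{Conclusion}
\label{sec:conclusion}

The oracle inequality rests on two facts: $\hat f_i$ and $\bar f_i$ are averages of vectors of bounded norm, and $N_i$ is a sum of independent indicators. Nothing else about kernels or about $L_1$ enters the proof. It therefore applies as it stands to other averages computed within clusters, such as histograms on a fixed partition, or empirical distribution functions in the supremum norm. Bounding $\varphi_n$ for a particular algorithm is a separate question, which we have not considered.

\section{Proofs}
\label{sec:proofs}

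\subsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proofmain}

Let $\xi_k=\ind_{\{\hat I_k=i\}}-\ind_{\{I_k=i\}}$ and $D=\sum_k|\xi_k|$, so that $\e D\leq n\varphi_n$. Since $\sum_k\xi_k=\hat N_i-N_i$ and $\sum_k\xi_kK_h(\cdot,Y_k)=\hat N_i\hat f_i-N_i\bar f_i$, we have, for every outcome,
$$N_i(\hat f_i-\bar f_i)=\sum_{k=1}^n\xi_k\big(K_h(\cdot,Y_k)-\hat f_i\big).$$
The functions $K_h(\cdot,Y_k)$, $\hat f_i$ and $\bar f_i$ have norm at most $\|K\|_1$. Hence $Z=\|\hat f_i-\bar f_i\|_1/(2\|K\|_1)$ satisfies $N_iZ\leq D$ and $0\leq Z\leq1$. As $x\leq2^x$ for all real $x$, it follows that for any $m>0$
\begin{equation}
\label{eq:key}
mZ=N_iZ+(m-N_i)Z\leq D+2^{m-N_i}.
\end{equation}
Choose $m=n\alpha_i/2$. The $I_k$ are independent, and $2^x\leq1+x$ on $[0,1]$ by convexity, so
$$\e\,2^{m-N_i}=\Big[2^{\alpha_i/2}\Big(1-\frac{\alpha_i}2\Big)\Big]^n\leq\Big(1-\frac{\alpha_i^2}4\Big)^n\leq e^{-n\alpha_i^2/4}.$$
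Taking expectations in \eqref{eq:key} gives $(n\alpha_i/2)\,\e Z\leq n\varphi_n+e^{-n\alpha_i^2/4}$, and \eqref{eq:density} follows by the triangle inequality.

For \eqref{eq:weight}, take expectations in $|\hat N_i-n\alpha_i|\leq D+|N_i-n\alpha_i|$ and recall that $N_i$ has mean $n\alpha_i$ and variance $n\alpha_i(1-\alpha_i)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pro:exponent}}

We keep the notation $D$ and $Z$ of Section~\ref{sec:proofmain}.

\paragraph{Parts (a) and (b).}
Inequality \eqref{eq:key} remains true with any base $b\geq2$ in place of $2$, since $x\leq b^x$ for all real $x$. With $m=n/b$, its expectation reads
\begin{equation}
\label{eq:base}
\e Z\leq b\Big(\varphi_n+\frac{\rho_b^n}n\Big),\qquad\rho_b=b^{1/b}\Big(1-\alpha_i+\frac{\alpha_i}b\Big).
\end{equation}
Note that $\rho_b\to1-\alpha_i=e^{-c_i}$ as $b\to\infty$. To obtain (a), choose $b$ such that $\rho_b\leq e^{-c}$.

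To obtain (b), choose $j$ with $\alpha_j<\alpha_i$, and then $b$ such that $\rho_b\leq1-\alpha_j$. If $N_j=0$, the nonempty cluster $\cl j$ contains a mislabelled point. Therefore
$$\rho_b^n\leq(1-\alpha_j)^n=\p(N_j=0)\leq n\varphi_n,$$
and \eqref{eq:base} gives $\e Z\leq2b\varphi_n$.

\paragraph{Part (c).}
We may assume that $i=1$. Set $q=1-\alpha_1\geq1/2$. Let $f_j$ be the uniform density on $[3j,3j+1]$ and let $X=Y$, so that the true labels can be read from the covariates. Take $K=\ind_{[-1/2,1/2]}$ and any bandwidths $h=h_n\in(0,1]$ with $nh_n\to\infty$. Suppose that $n\geq M^2$.

Call group $j$ \emph{small} if $N_j\leq1$, and let $J$ be the first index for which $N_J$ is maximal. Then $N_J\geq n/M\geq M$. Our procedure starts from the true partition and visits the small groups in increasing order. For each small group $j$, it moves the point of $\cl j$, if there is one, to $\cl0$, and then moves the leftmost remaining point of $\cl J$ to $\cl j$. There are at most $M-1$ small groups, so the final clusters $\cl1,\dots,\cl M$ are nonempty.

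Let $B$ be the event that some group is small. Since $\alpha_1$ is the smallest weight,
$$\p(B)\leq\sum_{j=1}^M(1-\alpha_j+n\alpha_j)(1-\alpha_j)^{n-1}\leq Mnq^{n-1}\leq2Mnq^n.$$
The procedure mislabels at most $2M$ points on $B$ and none outside $B$. It treats the observations symmetrically, so $\p(\hat I_k\neq I_k)$ does not depend on $k$. Consequently
\begin{equation}
\label{eq:phi}
\varphi_n\leq\frac{2M}n\,\p(B)\leq4M^2q^n.
\end{equation}

We now bound $R=\|\hat f_1-f_1\|_1-\|\bar f_1-f_1\|_1$ from below. When $N_1\leq1$, the densities $\hat f_1$ and $f_1$ have disjoint supports, so that $\|\hat f_1-f_1\|_1=2$.
\begin{itemize}
\item If $N_1=0$, then $\bar f_1=0$ and $R=1$.
\item If $N_1=1$, then $\bar f_1=1/h\geq1$ on a subinterval of $[3,4]$ of length at least $h/2$. Hence $\|\bar f_1-f_1\|_1=2-2\int\min(\bar f_1,f_1)\leq2-h$ and $R\geq h$.
\item If $N_1\geq2$, then $R=0$ unless $B$ occurs and $J=1$. In that case $N_1\geq n/M$ and $D\leq M$, so $|R|\leq2Z\leq2D/N_1\leq2M^2/n$.
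\end{itemize}
It follows that
$$\e R\geq h_n\,n\alpha_1q^{n-1}-\frac{2M^2}n\,\p(B)\geq(\alpha_1nh_n-4M^3)\,q^n.$$
If \eqref{eq:oracle} held for some $c\geq c_1=-\log q$, then \eqref{eq:phi} would give $\e R\leq(4M^2A_1+A_2)q^n$ for all $n\geq M^2$. This contradicts $nh_n\to\infty$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Auray et~al.(2015)]{akr15}
S.~Auray, N.~Klutchnikoff and L.~Rouvière. On clustering procedures and nonparametric mixture estimation. \emph{Electronic Journal of Statistics}, 9:266--297, 2015. Numbering as in arXiv:1502.01999.

\bibitem[Bordes et~al.(2006)]{bmv06}
L.~Bordes, S.~Mottelet and P.~Vandekerkhove. Semiparametric estimation of a two-component mixture model. \emph{The Annals of Statistics}, 34:1204--1232, 2006.

\bibitem[Chernoff(1952)]{che52}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{The Annals of Mathematical Statistics}, 23:493--507, 1952.

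\bibitem[Devroye and Györfi(1985)]{dg85}
L.~Devroye and L.~Györfi. \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, New York, 1985.

\bibitem[Hall and Zhou(2003)]{hz03}
P.~Hall and X.-H.~Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{The Annals of Statistics}, 31:201--224, 2003.

\bibitem[Hengartner and Matzner-L{\o}ber(2009)]{hm09}
N.~W.~Hengartner and É.~Matzner-L{\o}ber. Asymptotic unbiased density estimators. \emph{ESAIM: Probability and Statistics}, 13:1--14, 2009.

\bibitem[Hoeffding(1963)]{hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Klutchnikoff et~al.(2022)]{kpr22}
N.~Klutchnikoff, A.~Poterie and L.~Rouvière. Statistical analysis of a hierarchical clustering algorithm with outliers. arXiv:2203.09781, 2022.

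\bibitem[Kumar and Kannan(2010)]{kk10}
A.~Kumar and R.~Kannan. Clustering with spectral norm and the $k$-means algorithm. arXiv:1004.1823, 2010.

\bibitem[Lu and Zhou(2016)]{lz16}
Y.~Lu and H.~H.~Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

\bibitem[McLachlan and Peel(2000)]{mp00}
G.~McLachlan and D.~Peel. \emph{Finite Mixture Models}. Wiley, New York, 2000.

\end{thebibliography}

\end{document}
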